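\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hD}{\widehat D}
\newcommand{\hF}{\widehat F}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Seeds Does a Release Need?\\ Worst-Case Rates for Tasks Chosen After Seeing the Checkpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-seed releases such as the MultiBERTs are meant to support conclusions about a training \emph{procedure} on future tasks. Their statistical guarantees assume that the task is independent of the seeds, but the checkpoints are public, and tasks can be built with their help. We determine how large the resulting error can be. Suppose that a score in $[0,1]$ can be estimated for one checkpoint from $n$ examples with error $\delta_n$, and that \emph{one example} from the chosen task carries at most $\kappa\ge\log2$ nats about the choice. Then the expected error of the average over $n_s$ seeds is at most a universal constant times the root mean square of $\delta_0,\dots,\delta_{N-1}$, where $N=\lceil n_s/\kappa\rceil$. Nothing else is assumed about the model, the fine-tuning or the metric. For every error curve that at most halves when $n$ doubles, some procedure and score attain this rate. For the accuracy of the best linear probe on $d$ features, order $d\kappa/\varepsilon^2$ seeds are necessary in the worst case to reach a small error $\varepsilon$, and are sufficient up to a factor $\log(1/\varepsilon)$. For least-squares probes on binary relabelings of a fixed corpus, order $\log(2d)/\varepsilon^2$ seeds suffice. Our lower bounds use constructed procedures and are not claims about BERT.
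\end{abstract}

\section{Introduction}

A pre-trained checkpoint is one draw from a random process, so a finding about it may reflect the draw and not the process. \citet{sellam} addressed this problem with two resources: the MultiBERTs, a release of 25 independently trained BERT models, and the Multi-Bootstrap, which measures the uncertainty of an average over seeds and test examples. The appeal of a release is that pre-training is paid for once, after which the same checkpoints serve every later study.

The Multi-Bootstrap theorem does not cover all of this reuse, because its test distribution is fixed independently of the seeds. Later studies see the checkpoints first. Challenge sets are filtered to keep the examples that available models get wrong \citep{zellers}, and probing tasks are suggested by inspecting available representations. A task built in this way can reflect the peculiarities of all the released seeds at once. Resampling the seeds does not reveal the problem, and fresh test examples do not remove it. How many seeds must a release contain before it represents the procedure on \emph{whatever} task is chosen next?

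This paper answers the question by relating the cost in seeds to the cost in examples. Our contributions are:
\begin{itemize}
\item We bound the error of a release, for any bounded score, in terms of how well the score can be estimated from examples and how much information a single example carries about the task. The bound is sharp up to a universal constant for every error curve satisfying a doubling condition (\S\ref{sec:main}).
\item We show that the worst-case number of seeds for linear-probe accuracy grows linearly in the width of the representation, even when the released seeds are hand-picked. With fewer seeds, all released checkpoints can have the same score while most other seeds do worse (\S\ref{sec:acc}).
\item We show that a logarithmic number of seeds suffices for least-squares probes when only the labels are chosen. Among scores that average a continuous function of the label mean over the cells of a quantized representation, only quadratic ones allow a polylogarithmic number (\S\ref{sec:ls}).
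\end{itemize}

\paragraph{Additional Related Work.}
The Multi-Bootstrap is a form of the pigeonhole bootstrap \citep{owen}. Later theory treats degenerate arrays \citep{menzel} and classes of functions satisfying entropy conditions \citep{davezies}. We assume no entropy bound on the scores.

Choosing a task from the checkpoints is an instance of adaptive data analysis \citep{dwork}. The bounds of \citet{russo} and \citet{xu} charge for the information in the \emph{entire} task, which can encode all the seeds. PAC-Bayes bounds \citep{mcallester} charge for one example, but require a score that is linear in the task distribution. Replacing a distribution by a sample in order to handle a nonlinear score is a classical idea \citep{schapire}. Combined directly with information-theoretic chaining \citep{asadi}, it gives the rate $N^{-1/2}\sum_{n<N}\delta_n/\sqrt{n+1}$, which can be too large by a factor $\sqrt{\log N}$. We reach the sharp rate by charging only for the information that \emph{two samples share}, a quantity studied as predictive information by \citet{bialek}. Our proof also uses the supersample of \citet{steinke}. Logarithmic losses likewise appear in the contraction bound of \citet{foster}, which concerns Lipschitz functions of finitely many scores.

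\citet{feldman} used error-correcting codes to obstruct uniform convergence of convex functions. Our lower bound for probes follows that plan, and its new ingredient is a way to realize the obstruction with halfspaces. The bound for least squares is an application of matrix concentration, and parallels the learnability of quantum states \citep{aaronson}. The link between slow uniform convergence and locally decodable codes is due to \citet{briet}.

\section{Setting Description}
\label{sec:setting}

We first describe the two quantities that enter our bounds. Throughout, logarithms are natural and $c,C$ denote positive universal constants. Spaces are standard Borel, maps are measurable, and a supremum is understood over an arbitrary countable subfamily.

\subsection{Scores}

\paragraph{Overview.}
A procedure is a distribution $M$ over seeds, and a release consists of independent draws $S_1,\dots,S_{n_s}\sim M$. A task is a distribution $D$ over examples $Z$, belonging to a family $\cD$. The score $L(s,D)\in[0,1]$ is the population performance of checkpoint $s$ on task $D$, including any fine-tuning on that task. We compare
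\[
\theta(D)=\E_{S\sim M}L(S,D)
\qquad\text{and}\qquad
\bar\theta(D)=\frac1{n_s}\sum_{j=1}^{n_s}L(S_j,D).
\]
Thus $\bar\theta$ is what a study would report with an unlimited test set. A paired comparison is covered by rescaling the difference of two scores to $[0,1]$.

\paragraph{Evaluation Curves.}
A sequence $1=\delta_0\ge\delta_1\ge\dots\ge0$ is an \emph{evaluation curve} for $L$ if, for each $n\ge1$, some estimator $\widehat L_n$ satisfies
\begin{equation}
\E_{Z_1,\dots,Z_n\sim D}\big(\widehat L_n(s;Z_1,\dots,Z_n)-L(s,D)\big)^2\le\delta_n^2
\quad\text{for all $s$ and all $D\in\cD$}.
\label{eq:curve}
\end{equation}
The estimator only has to exist, and need not be the one a study uses. We write
\[
\bar\delta_N=\Big(\frac1N\sum_{n=0}^{N-1}\delta_n^2\Big)^{1/2}.
\]

\paragraph{Examples.}
The accuracy of a fixed predictor has $\delta_n=n^{-1/2}$. The accuracy of the best head in a class of VC dimension $d$ has $\delta_n=\min\{1,C\sqrt{d/n}\}$. Indeed, the largest deviation between empirical and true accuracy over such a class has second moment at most $Cd/n$ \citep[Theorems 2.6.4 and 2.14.1]{vdvw}. Nonlinear metrics such as AUC or a correlation coefficient are covered on any family of tasks on which they can be estimated uniformly.

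\subsection{Task Selection}

A researcher sees the release and chooses a task $\hD\in\cD$, by any deterministic or randomized rule. We assume that, for some distribution $D_0$ that does not depend on the seeds,
\begin{equation}
\E\,\KL(\hD\,\|\,D_0)\le\kappa .
\label{eq:kappa}
\end{equation}
The smallest possible left-hand side is the mutual information $I(\hD;Z)$ between the task and one example $Z\sim\hD$. In the following designs, a bound holds for every possible task, however it was chosen.

\paragraph{Design 1: Relabeling.}
The inputs have a fixed distribution $\mu$, and the researcher assigns labels from a set of size $K$. Taking $D_0$ to be $\mu$ with uniform labels gives $\kappa=\log K$, whatever the size of the corpus.

\paragraph{Design 2: Filtering.}
The researcher keeps any subset containing at least a fraction $\rho$ of the corpus, and may relabel it. Then $\kappa=\log(K/\rho)$ suffices.

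\paragraph{Design 3: Writing New Examples.}
If an example is a string of $t$ tokens from a vocabulary of size $v$, then $\kappa=t\log v$ covers every distribution over examples.

\section{Inference Using Public Checkpoints}
\label{sec:main}

How far can the choice of $\hD$ move $\bar\theta$ away from $\theta$? Our main result says that $n_s$ seeds are worth about $n_s/\kappa$ examples, provided that the evaluation curve is averaged in mean square.

\subsection{Exchanging Seeds for Examples}

\begin{theorem}
\label{thm:upper}
Let $L$ take values in $[0,1]$ and have evaluation curve $(\delta_n)$. Let $\kappa\ge\log2$ and $N=\lceil n_s/\kappa\rceil$. For every selection rule satisfying \eqref{eq:kappa},
\[
\E\big|\bar\theta(\hD)-\theta(\hD)\big|\le C\,\bar\delta_N .
\]
In particular, if $\KL(D\|D_0)\le\kappa$ for all $D\in\cD$, then $\E\sup_{D\in\cD}|\bar\theta(D)-\theta(D)|\le C\bar\delta_N$.
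\end{theorem}

The proof is in Appendix~\ref{app:upper}. The difficulty is that the task itself may reveal everything about the seeds. We therefore approximate the vector of scores at a sequence of resolutions, using samples of size $1,2,4,\dots$. Each sample may carry its full allowance of $\kappa$ nats per example. However, the scores can be recovered from either of two independent samples, so only the information common to both matters. That common information, measured per example, sums to $O(\kappa)$ over \emph{all} resolutions.

The next result shows that no better bound can be deduced from these assumptions. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $(\delta_n)$ be non-increasing, with $\delta_0=1$, $\delta_1\ge1/2$ and $\delta_{2n}\ge\delta_n/2$ for all $n$. Let $\kappa\ge\log2$, $n_s\ge1$ and $N=\lceil n_s/\kappa\rceil$. There are a procedure, a finite family $\cD$ with $\KL(D\|D_0)\le\kappa$ throughout, and a score in $[0,1]$ with evaluation curve $(\delta_n)$, such that
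\[
\E\sup_{D\in\cD}\big(\bar\theta(D)-\theta(D)\big)\ge c\,\bar\delta_N .
\]
\end{theorem}

\subsection{Interpreting the Rate}

\paragraph{Parametric Scores.}
Suppose that $\delta_n=\min\{1,\sqrt{d/n}\}$, with $d\ge1$ and $n_s\ge d\kappa$. The worst-case error then has exact order
\begin{equation}
\sqrt{\frac{d\kappa}{n_s}\,\log\Big(e+\frac{n_s}{d\kappa}\Big)} .
\label{eq:param}
\end{equation}
So root-$n$ accuracy in the examples does not imply root-$n$ accuracy in the seeds after selection. The logarithm cannot be removed for general scores.

\paragraph{Nonparametric Scores.}
If $\delta_n=n^{-a}$ with $0<a<1/2$, and $n_s\ge\kappa$, the worst-case error has order $(\kappa/n_s)^a$, with constants depending on $a$. The exponent carries over unchanged.

\paragraph{Hypothesis Testing.}
Suppose that $\KL(D\|D_0)\le\kappa$ on $\cD$. By the bounded differences inequality, the uniform error is at most $C\bar\delta_N+\sqrt{\log(2/\alpha)/(2n_s)}$ with probability at least $1-\alpha/2$. Take any interval that covers $\bar\theta(\hD)$ with probability $1-\alpha/2$, computed from fresh examples. Widening each end by this amount gives a level $1-\alpha$ interval for $\theta(\hD)$. Our constant is too large for this to be informative with 25 seeds.

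\paragraph{Typical Checkpoints.}
If we ask only that the median released checkpoint be typical of the procedure, no averaging of the curve is needed. The following is a short PAC-Bayes argument (Appendix~\ref{app:median}).

\begin{proposition}
\label{prop:median}
Suppose that $\KL(D\|D_0)\le\kappa$ on $\cD$, and let $n\ge1$ satisfy $n\kappa+\log(3/\alpha)\le n_s/100$. Let $q(D)$ be a median of the released scores. With probability at least $1-\alpha$, for all $D\in\cD$,
\[
M\{s:L(s,D)\le q(D)+10\delta_n\}\ge\tfrac13
\quad\text{and}\quad
M\{s:L(s,D)\ge q(D)-10\delta_n\}\ge\tfrac13 .
\]
\end{proposition}

\section{Application: Probing Frozen Encoders}

\textsl{A researcher inspects a release, defines a new binary property of sentences, and trains a linear probe for it on each checkpoint. All the probes reach the same accuracy on a very large fresh test set. Will the next pre-training run encode the property equally well?}

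\medskip
In this section each seed $s$ defines a feature map $\phi_s$ into $\R^d$. Examples are pairs $(X,Y)$ with $Y\in\{\pm1\}$, and $D_0$ is a corpus distribution $\mu$ with independent uniform labels.

\subsection{Accuracy: Linear in the Width}
\label{sec:acc}

Let $L(s,D)$ be the largest accuracy on $D$ of a classifier $\sign(\ip w{\phi_s(x)}+w')$. Theorem~\ref{thm:upper} bounds the uniform error by a constant times \eqref{eq:param}, whatever the size of the encoder. Theorem~\ref{thm:lower} does not show that the factor $d$ is needed here, since it constructs its own score. The next result does.

\begin{theorem}
\label{thm:probe}
For all $d,n_s\ge1$ and $\kappa\ge\log2$, there are a corpus $\mu$ and a procedure with $d$-dimensional features having the following property. For every choice of $n_s$ seeds there is a task $D$, with $\KL(D\|D_0)\le\kappa$, on which the chosen seeds all have the same probe accuracy, while at least three quarters of all seeds have accuracy lower by at least
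\[
c\min\Big\{1,\sqrt{d\kappa/n_s}\Big\}.
\]
For $\kappa=\log2$, the task can be taken to be a deterministic relabeling of $\mu$.
\end{theorem}

The proof is in Appendix~\ref{app:probe}. For small $\varepsilon$, the worst-case number of seeds needed for uniform error $\varepsilon$ therefore lies between $c\,d\kappa/\varepsilon^2$ and $C\,d\kappa\log(1/\varepsilon)/\varepsilon^2$. We do not close this logarithmic gap for the mean. For the guarantee of Proposition~\ref{prop:median}, at fixed $\alpha$, the order $d\kappa/\varepsilon^2$ is exact.

Theorem~\ref{thm:probe} also shows how the Multi-Bootstrap can fail after selection. Evaluate the best probes on $n_x$ fresh examples, and let $n_x\to\infty$ with $n_s$ fixed. The released scores coincide, so the bootstrap distribution collapses to their common value. That value is not $\theta(D)$, so the coverage of a two-sided percentile interval tends to zero.

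\subsection{Least Squares: Logarithmic in the Width}
\label{sec:ls}

A particular score can behave much better than the general bound suggests. Let $\cD$ now consist of all binary labelings of $\mu$, including random ones. The \emph{least-squares score} is $1-\min_w\E_D(Y-\ip w{\phi_s(X)})^2$, for features in $L^2(\mu)$.

To compare it with other metrics, consider checkpoints that quantize their input, so that $\phi_s$ is the one-hot encoding of a partition into at most $d$ cells. For a continuous $\varphi:[-1,1]\to[0,1]$, put
\[
L_\varphi(s,D)=\E\,\varphi\big(\E_D[Y\mid\phi_s(X)]\big).
\]
The choice $\varphi(t)=t^2$ is least squares, and $(1+|t|)/2$ is accuracy. One minus the binary entropy of $(1+t)/2$, in bits, corresponds to the log loss.

\begin{theorem}
\label{thm:ls}
Let $\cD$ be the family of binary labelings of $\mu$.
\begin{enumerate}
\item[(a)] For the least-squares score and every procedure, $\E\sup_D|\bar\theta(D)-\theta(D)|\le C\sqrt{\log(2d)/n_s}$. The same holds for $L_\varphi$ when $\varphi$ is a polynomial of degree at most two.
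\item[(b)] For every other continuous $\varphi$ there is $\varepsilon_\varphi>0$ with the following property. For each $n_s$, some corpus and some quantizing procedure, with $\log d\le n_s^{o(1)}$ as $n_s\to\infty$, satisfy $\E\sup_D|\bar\theta(D)-\theta(D)|\ge\varepsilon_\varphi$ for $L_\varphi$.
\end{enumerate}
\end{theorem}

Thus a number of seeds polylogarithmic in $d$ suffices for $L_\varphi$, at every fixed accuracy and for every procedure, if and only if $\varphi$ has degree at most two. The proof is in Appendix~\ref{app:ls}.

\section{Conclusion}

Once checkpoints are public, the choice of task can depend on the seeds. We have shown that the worst-case cost of this dependence is governed by the evaluation curve of the score and the information in one example, and that the resulting rate is sharp under a doubling condition. For linear probes, the choice between accuracy and squared error changes the required number of seeds exponentially in the worst case. These results do not say how biased any existing benchmark is. They do show that agreement among the checkpoints used to build a task is insufficient evidence about the procedure, which is a reason to reserve some seeds until the task is fixed.

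\begin{thebibliography}{99}
\small
\bibitem[Aaronson(2007)]{aaronson} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 2007.
\bibitem[Asadi et~al.(2018)]{asadi} A. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Bialek et~al.(2001)]{bialek} W. Bialek, I. Nemenman, and N. Tishby. Predictability, complexity, and learning. \emph{Neural Computation}, 2001.
\bibitem[Bri\"et et~al.(2017)]{briet} J. Bri\"et, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. \emph{ITCS}, 2017.
\bibitem[Davezies et~al.(2021)]{davezies} L. Davezies, X. D'Haultf{\oe}uille, and Y. Guyonvarch. Empirical process results for exchangeable arrays. \emph{Ann. Statist.}, 2021.
\bibitem[Dwork et~al.(2015)]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
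\bibitem[Efremenko(2012)]{efremenko} K. Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.}, 2012.
\bibitem[Feldman(2016)]{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Foster and Rakhlin(2019)]{foster} D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem[Gallager(1963)]{gallager} R. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem[Katz and Trevisan(2000)]{katz} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.
\bibitem[McAllester(1999)]{mcallester} D. McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
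\bibitem[Menzel(2021)]{menzel} K. Menzel. Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica}, 2021.
\bibitem[Owen(2007)]{owen} A. Owen. The pigeonhole bootstrap. \emph{Ann. Appl. Stat.}, 2007.
\bibitem[Russo and Zou(2016)]{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Schapire et~al.(1998)]{schapire} R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 1998.
\bibitem[Sellam et~al.(2022)]{sellam} T. Sellam, S. Yadlowsky, I. Tenney, et al. The MultiBERTs: BERT reproductions for robustness analysis. \emph{ICLR}, 2022.
\bibitem[Steinke and Zakynthinou(2020)]{steinke} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
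\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Xu and Raginsky(2017)]{xu} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Yekhanin(2012)]{yekhanin} S. Yekhanin. Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.}, 2012.
\bibitem[Zellers et~al.(2019)]{zellers} R. Zellers, A. Holtzman, Y. Bisk, A. Farhadi, and Y. Choi. HellaSwag: Can a machine really finish your sentence? \emph{ACL}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

In the appendices we write $m=n_s$. For a random vector $W$, $|W|$ is its Euclidean norm and $\|W\|=(\E|W|^2)^{1/2}$. If $m<\kappa$, then $\bar\delta_N=1$ and there is nothing to prove. We therefore assume $m\ge\kappa$, so that $N\kappa\le2m$. We may also assume that every $\delta_n$ is positive, by replacing it with $\max\{\delta_n,\eta\}$ and letting $\eta\to0$. The statement about the supremum follows from the first statement by choosing $\hD$ to be an approximate maximizer.

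The proof has three steps. The first writes the error as a correlation with random signs. The second constructs approximations of the score vector that contain little information. The third adds up their contributions.

\paragraph{Step 1}
Draw $2m$ independent seeds $T=(S_j^+,S_j^-)_{j\le m}$ and independent uniform signs $\epsilon=(\epsilon_j)_{j\le m}$. Release $S_j=S_j^{\epsilon_j}$. Let $\sigma\in\{\pm1\}$ be the sign of $\bar\theta(\hD)-\theta(\hD)$, and define $F\in[-1,1]^m$ by
\[
F_j=\sigma\big(L(S_j^+,\hD)-L(S_j^-,\hD)\big).
\]
The unreleased seeds have law $M$ and are independent of $(\hD,\sigma)$. Hence
\begin{equation}
\E|\bar\theta(\hD)-\theta(\hD)|=\frac1m\,\E\ip\epsilon F.
\label{eq:sym}
\end{equation}

Let $Q$ be the random distribution that draws $Z\sim\hD$ and outputs $(Z,\sigma)$. Let $Q_0$ be the product of $D_0$ and a uniform sign, and put $\kappa_T=\E[\KL(Q\|Q_0)\mid T]$. Since $\KL(Q\|Q_0)=\KL(\hD\|D_0)+\log2$, we have $\kappa_T>0$ and $\E\kappa_T\le2\kappa$.

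Until the last display of Step 3, all expectations and mutual informations are conditional on a fixed value of $T$ with $\kappa_T<\infty$. The signs $\epsilon$ remain independent and uniform. Put $r_n=2\sqrt m\,\delta_n$, so that $\|F\|\le r_0$. From a sample $U$ of $n\ge1$ fresh draws from $Q$, we can read off $\sigma$ and apply $\widehat L_n$ to each of the $2m$ seeds. By \eqref{eq:curve}, this gives a function $\hF_n$ with
\begin{equation}
\|\hF_n(U)-F\|\le r_n.
\label{eq:est}
\end{equation}

\paragraph{Step 2}
For $l\ge0$, let $U_l$ and $U_l'$ be two samples of size $2^l$ from $Q$, independent given $(\epsilon,F,Q)$. Their common information is summable across scales.

\begin{lemma}
\label{lem:info}
$\sum_{l\ge0}2^{-l}I(U_l;U_l')\le2\kappa_T$.
\end{lemma}

The information $I(F;U_l)$ can be much larger than $I(U_l;U_l')$. The next lemma removes the excess at the price of a constant factor in accuracy.

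\begin{lemma}
\label{lem:quant}
Let $F,G,G'$ be square-integrable random vectors, and let $i,r>0$. Suppose that $\|F-G\|^2\le r^2$, $\|G-G'\|^2\le2r^2$ and $I(G;G')\le i$. Then there is a random vector $V$, generated from $F$ by a Markov kernel, with
\[
I(F;V)\le4i\qquad\text{and}\qquad\|F-V\|^2\le8r^2.
\]
\end{lemma}

Put $i_l=I(U_l;U_l')+\kappa_T>0$ and $\rho_l=r_{2^l}$. Apply Lemma~\ref{lem:quant} with $G=\hF_{2^l}(U_l)$ and $G'=\hF_{2^l}(U_l')$. The first hypothesis is \eqref{eq:est}. The second holds because $G$ and $G'$ are conditionally independent and identically distributed, so that $\|G-G'\|^2$ is twice the expected conditional variance of $G$. The third is data processing.

We obtain vectors $V_l$ with $I(F;V_l)\le4i_l$ and $\|F-V_l\|\le\sqrt8\,\rho_l$. Generate them independently of one another and of $\epsilon$, given $F$. The same bounds hold for $l=-1$ with $V_{-1}=0$, $i_{-1}=0$ and $\rho_{-1}=r_0$. By Lemma~\ref{lem:info}, $\sum_{l\ge0}2^{-l}i_l\le4\kappa_T$, so
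\begin{equation}
\sum_{l\ge0}2^{-l}(i_l+i_{l-1})\le6\kappa_T.
\label{eq:budget}
\end{equation}

\paragraph{Step 3}
For any random variable $W$, Pinsker's inequality and the independence of the signs give
\[
\big\|\E[\epsilon\mid W]\big\|^2\le2\sum_jI(\epsilon_j;W)\le2I(\epsilon;W).
\]
Take $W=(V_l,V_{l-1})$. Data processing and conditional independence give
\[
I(\epsilon;W)\le I(F;W)\le I(F;V_l)+I(F;V_{l-1})\le4(i_l+i_{l-1}).
\]
Also $\|V_l-V_{l-1}\|\le2\sqrt8\,\rho_{l-1}$. By Cauchy--Schwarz,
\[
\E\ip\epsilon{V_l-V_{l-1}}\le16\sqrt{i_l+i_{l-1}}\;\rho_{l-1}.
\]

Choose $J$ with $N\le2^J<2N$, and write $F=(F-V_J)+\sum_{l=0}^J(V_l-V_{l-1})$. Using \eqref{eq:budget} and Cauchy--Schwarz again,
\[
\E\ip\epsilon F\le\sqrt{8m}\,\rho_J+16\sqrt{6\kappa_T}\Big(\sum_{l=0}^J2^l\rho_{l-1}^2\Big)^{1/2}.
\]
The terms $l=0$ and $l=1$ of the last sum are $r_0^2$ and $2r_1^2$. For $l\ge2$, monotonicity bounds the term by $4\sum_{2^{l-2}<n\le2^{l-1}}r_n^2$. The sum is therefore at most
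\[
4\sum_{n<2^J}r_n^2\le8\sum_{n<N}r_n^2=32\,mN\bar\delta_N^2.
\]
Moreover $\rho_J\le2\sqrt m\,\bar\delta_N$. We now average over $T$, using $\E\sqrt{\kappa_T}\le\sqrt{2\kappa}$ and $N\kappa\le2m$. With \eqref{eq:sym}, this gives
\[
\E|\bar\theta(\hD)-\theta(\hD)|\le\big(2\sqrt8+16\sqrt{768}\big)\bar\delta_N\le450\,\bar\delta_N .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:info}}

Let $P_n=\E\,Q^{\otimes n}$ be the law of a sample of size $n$, and let $k_n=\KL(P_n\|Q_0^{\otimes n})$. Convexity of relative entropy gives $k_n\le n\kappa_T$. The pair $(U_l,U_l')$ has law $P_{2^{l+1}}$, and both marginals are $P_{2^l}$. Since the reference measure is a product,
\[
k_{2^{l+1}}=I(U_l;U_l')+2k_{2^l}.
\]
Consequently, for every $J$,
\[
\sum_{l=0}^J2^{-l-1}I(U_l;U_l')=2^{-J-1}k_{2^{J+1}}-k_1\le\kappa_T .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:quant}}

Let $\nu$ be the law of $G'$. For $\lambda>0$, the Gibbs variational formula states that
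\[
\psi_\lambda(x):=-\log\int e^{-\lambda|x-v|^2}\nu(dv)
=\min_\pi\Big\{\KL(\pi\|\nu)+\lambda\int|x-v|^2\pi(dv)\Big\},
\]
with minimizer proportional to $e^{-\lambda|x-v|^2}\nu(dv)$. Taking $\pi$ to be the law of $G'$ given $G=x$ gives $\E\psi_\lambda(G)\le i+2\lambda r^2$. Since $\frac12|F-v|^2\le|F-G|^2+|G-v|^2$, we also have
\[
\psi_{\lambda/2}(F)\le\psi_\lambda(G)+\lambda|F-G|^2 .
\]
Given $F$, draw $V$ from the minimizer $\pi_F$ for $\psi_{\lambda/2}(F)$. As $I(F;V)\le\E\,\KL(\pi_F\|\nu)$,
\[
I(F;V)+\tfrac\lambda2\|F-V\|^2\le\E\psi_{\lambda/2}(F)\le i+3\lambda r^2 .
\]
Both claims follow by choosing $\lambda=i/r^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

An example will be a list of coin flips, arranged in levels. The bias of a coin at level $l$ takes about $2^l$ examples to detect, and each seed's score depends on one coin per level. We use the fact that a $\pm1$ coin with mean $\beta$ has relative entropy at most $\beta^2$ from a fair coin.

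\paragraph{Step 1}
We construct the problem. Let $J=\lfloor\log_2N\rfloor$ and $\Delta_l=\delta_{2^l}$. Put $a_l=\Delta_l-\Delta_{l+1}$ for $l<J$, $a_J=\Delta_J$, and $A=\sum_{l=0}^J2^la_l^2>0$. For $l\le J$ we have $\Delta_l=\sum_{p=l}^Ja_p$, and so
\[
2^{l/2}\Delta_l=\sum_{p=l}^J2^{-(p-l)/2}\,2^{p/2}a_p.
\]
Young's convolution inequality gives $\sum_{l\le J}2^l\Delta_l^2\le(1-2^{-1/2})^{-2}A\le12A$. Since $1\le4\Delta_0^2$,
\begin{equation}
N\bar\delta_N^2\le1+\sum_{l\le J}2^l\Delta_l^2\le60A.
\label{eq:A}
\end{equation}

Level $l\in\{0,\dots,J\}$ has $k_l=\max\{1,\lceil m4^la_l^2/(NA)\rceil\}$ coins. Because $2^la_l^2\le A$ and $2^l\le N$, we have $k_l\le m$. A task $D_b$ is indexed by signs $b_{l,i}$, for $i\le k_l$. Under $D_b$ the coins are independent, with means $2^{-l/2-1}b_{l,i}$. If $D_0$ is uniform, then
\[
\KL(D_b\|D_0)\le\frac14\sum_lk_l2^{-l}\le\frac{m/N+2}4\le\frac{\kappa+2}4\le\kappa,
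\]
since $\kappa\ge\log2>2/3$. A seed $s=(i_l,\sigma_l)_{l\le J}$ consists of independent uniform indices $i_l\le k_l$ and independent uniform signs. For a constant $c_0\le1/2$, define
\[
L(s,D_b)=\frac12+c_0\sum_{l=0}^Ja_l\sigma_lb_{l,i_l}.
\]
Then $L\in[0,1]$ and $\theta(D_b)=1/2$.

\paragraph{Step 2}
We verify the evaluation curve. Estimate each $b_{l,i}$ by a majority vote over the $n$ examples. By Hoeffding's inequality, the vote is wrong with probability at most $\exp(-n2^{-l}/8)$. The plug-in estimate of the score thus has root mean square error at most
\[
2c_0\sum_{l=0}^Ja_l\exp(-n2^{-l}/16).
\]
Let $2^{p-1}<n\le2^p$. The terms with $l\ge p$ sum to at most $\Delta_p\le\delta_n$. For $l<p$, the doubling condition gives $a_l\le\Delta_l\le2^{p-l}\delta_n$. These terms sum to at most $\delta_n\sum_{r\ge1}2^r\exp(-2^r/32)\le C\delta_n$. A small universal $c_0$ therefore gives \eqref{eq:curve}.

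\paragraph{Step 3}
We choose the task. Let $W_{l,i}$ be the sum of the signs $\sigma_l$ over the released seeds with $i_l=i$, and put $\lambda=m/k_l\ge1$. Then $\E W_{l,i}^2=\lambda$ and $\E W_{l,i}^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality gives
\[
\E|W_{l,i}|\ge\frac{(\E W_{l,i}^2)^{3/2}}{(\E W_{l,i}^4)^{1/2}}\ge\frac{\sqrt\lambda}2.
\]
With $b_{l,i}=\sign(W_{l,i})$,
\[
\E\big(\bar\theta(D_b)-\theta(D_b)\big)\ge\frac{c_0}2\sum_la_l\sqrt{\frac{k_l}m}
\ge\frac{c_0}2\sum_l\frac{2^la_l^2}{\sqrt{NA}}=\frac{c_0}2\sqrt{\frac AN}.
\]
By \eqref{eq:A}, this is at least $c\bar\delta_N$. \qed

\section{Proof of Proposition~\ref{prop:median}}
\label{app:median}

For a fixed list $U$ of $n$ examples, let $X(U)$ be the Kolmogorov distance between the distribution of $\widehat L_n(s;U)$ over the released seeds and its distribution under $M$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives $P(X(U)>x)\le2e^{-2mx^2}$, and hence $\E e^{mX(U)^2}\le3$. By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha$ the release satisfies $\E_{U\sim D_0^{\otimes n}}e^{mX(U)^2}\le3/\alpha$. On this event, the Gibbs variational formula and Jensen's inequality give, for all $D\in\cD$,
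\[
\E_{U\sim D^{\otimes n}}X(U)\le\sqrt{\frac{n\kappa+\log(3/\alpha)}m}\le\frac1{10}.
\]

Fix $D$ and write $q=q(D)$. For each $s$, Markov's inequality gives $|\widehat L_n(s;U)-L(s,D)|\le5\delta_n$ with probability at least $0.96$. The event $\widehat L_n(s;U)\le q+5\delta_n$ therefore has probability at least $0.48$ when $s$ is a uniformly chosen released seed. By the last display, it has probability at least $0.38$ when $s\sim M$. Hence $M\{L(s,D)\le q+10\delta_n\}\ge0.34$. The other side is symmetric. \qed

\section{Proof of Theorem~\ref{thm:probe}}
\label{app:probe}

We first find about $d$ feature maps such that a labeling can favor any chosen subset of them. We then combine many copies of this construction, each with a weak signal.

\paragraph{Step 1}
The feature maps are supplied by the following lemma.

\begin{lemma}
\label{lem:gadget}
There are universal $c,\gamma>0$ with the following property. For every $d\ge1$ there are a finite set $\mathcal U$, an integer $p\ge cd$, maps $\psi_1,\dots,\psi_p:\mathcal U\to\R^d$, and labelings $t_A:\mathcal U\to\{\pm1\}$ for $A\subseteq[p]$, such that:
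\begin{enumerate}
\item[(i)] if $j\in A$, some $w$ has $t_A(u)\ip w{\psi_j(u)}>0$ for all $u$;
\item[(ii)] if $j\notin A$, every $w$ violates this inequality on at least a fraction $\gamma$ of $\mathcal U$.
\end{enumerate}
\end{lemma}

Let $k$ be the smallest odd integer with $kp\ge4m$. The corpus $\mu$ is uniform on inputs $(u,x)\in\mathcal U\times\{\pm1\}^k$. The seed is uniform on pairs $(b,j)\in[k]\times[p]$, and its features are $\phi_{(b,j)}(u,x)=x_b\psi_j(u)$.

\paragraph{Step 2}
Given the chosen seeds, let $A_b$ be the set of $j$ for which $(b,j)$ was chosen, and write $t_b=t_{A_b}$. Put $\beta=\min\{1,\sqrt{\kappa/k}\}$. Under the task $D$, the pair $(u,Y)$ is uniform. Given this pair, the $x_b$ are independent with means $\beta Yt_b(u)$. Then $\KL(D\|D_0)\le k\beta^2\le\kappa$, each pair $(u,x_b)$ is uniform, and
\begin{equation}
\E[Y\mid u,x_b]=\beta\,x_bt_b(u).
\label{eq:signal}
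\end{equation}

For the last assertion of the theorem, keep the inputs uniform and set $Y=\sign\sum_bx_bt_b(u)$ instead. This task has relative entropy $\log2$. By symmetry, \eqref{eq:signal} holds with $\beta=k^{-1}\E|\sum_bx_b|$, which is at least $(2k)^{-1/2}$ by Khintchine's inequality. Since $k\le\max\{1,12m/p\}$, in both cases $\beta\ge c\min\{1,\sqrt{d\kappa/m}\}$.

\paragraph{Step 3}
Let $h(v)=\sign(\ip wv+w')$, with a fixed rule for ties. By \eqref{eq:signal}, its accuracy on the features of seed $(b,j)$ is
\[
\frac12+\frac\beta2\,\E_u\Big[t_b(u)\,\frac{h(\psi_j(u))-h(-\psi_j(u))}2\Big].
\]
The expression in brackets is at most one. Since $\sign$ is non-decreasing, it can be positive only if $t_b(u)\ip w{\psi_j(u)}>0$. By (i), with $w'=0$, every chosen seed has score exactly $(1+\beta)/2$. By (ii), every other seed has score at most $(1+\beta)/2-\beta\gamma/2$. At most a quarter of the $kp$ seeds were chosen. \qed

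\subsection{Proof of Lemma~\ref{lem:gadget}}

For $d$ below any fixed constant, take $p=1$, $\mathcal U=\{1,2\}$, a constant nonzero $\psi_1$, $t_{\{1\}}=(1,1)$ and $t_\emptyset=(1,-1)$.

For large $d$, we use the fact that low-density parity-check codes with column weight $3$ and row weight $63$ can have linear minimum distance \citep{gallager}. Precisely, there is $\gamma_0\in(0,1)$ such that, for every large multiple $n$ of $63$, some $0/1$ matrix $H$ of size $(n/21)\times n$ has $63$ ones in each row, and any $\gamma_0n$ or fewer of its columns are linearly independent over $\mathbb F_2$. Such columns have an odd maximal minor, so they are also independent over $\R$. Take the largest multiple $n$ of $63$ with $n+1\le d$.

\emph{Many Boolean vectors lie in one real coset.}
For $z\in\{0,1\}^n$, the integer vector $Hz$ takes at most $64^{n/21}=2^{2n/7}$ values. Some value $r$ is therefore taken by at least $2^{5n/7}$ vectors $z$. Since $\sum_{i\le n/10}\binom ni\le2^{n/2}$, the Sauer--Shelah lemma shows that these vectors shatter a set of $p\ge n/10$ coordinates. Renumber this set as $[p]$. For each $A\subseteq[p]$, choose $z^A\in\{0,1\}^n$ with $Hz^A=r$ whose restriction to $[p]$ is the indicator of $A$.

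\emph{Vectors in the kernel are spread out.}
If $E\subseteq[n]$ and $|E|\le\gamma_0n$, restriction to the complement of $E$ is injective on the real kernel of $H$. There are finitely many such sets. Hence there is $\eta\in(0,1/2)$, depending on $H$, with
\begin{equation}
\max_{i\notin E}|v_i|\ge\eta\max_i|v_i|\qquad\text{whenever }Hv=0\text{ and }|E|\le\gamma_0n.
\label{eq:spread}
\end{equation}

\emph{Construction.}
Work in $\R^{n+1}\subseteq\R^d$, with basis $e_0,\dots,e_n$. Let $P_j$ be the orthogonal projection onto
\[
V_j=\{w:\ H(w_1,\dots,w_n)^\top=w_0r,\ \ w_j=w_0\}.
\]
Put $\mathcal U=[n]\times\{-\eta,\eta,1-\eta,1+\eta\}$, and define
\[
\psi_j(i,\tau)=P_j(e_i-\tau e_0),\qquad t_A(i,\tau)=\sign(z_i^A-\tau).
\]
Replacing $w$ by $P_jw$ does not change its inner products with $\psi_j$. We may thus assume that $w\in V_j$, in which case $\ip w{\psi_j(i,\tau)}=w_i-\tau w_0$.

If $j\in A$, then $w=(1,z^A)$ lies in $V_j$ and satisfies every inequality. This proves (i).

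Let $j\notin A$, and suppose that some $w\in V_j$ violates at most $\gamma_0n$ inequalities. Let $E$ be the set of coordinates $i$ involved in a violation. For $i\notin E$, the inequalities at $\tau=z_i^A\pm\eta$ read
\[
(z_i^A-\eta)w_0<w_i<(z_i^A+\eta)w_0 .
\]
Thus $w_0>0$, and the vector $v=(w_1,\dots,w_n)/w_0-z^A$ has $|v_i|<\eta$ outside $E$. But $Hv=0$ and $v_j=1$, which contradicts \eqref{eq:spread}. This proves (ii) with $\gamma=\gamma_0/4$. \qed

\section{Proof of Theorem~\ref{thm:ls}}
\label{app:ls}

\subsection{Quadratic Scores}

Let $y=\E_D[Y\mid X]$, which lies in the unit ball of $L^2(\mu)$. Let $\Pi_s$ be the orthogonal projection onto the span of the features of seed $s$. The least-squares score is $\ip y{\Pi_sy}$, so
\[
\sup_D|\bar\theta(D)-\theta(D)|\le\frac1m\Big\|\sum_j(\Pi_{S_j}-\E\Pi_S)\Big\|_{\rm op}.
\]
We use the matrix Bernstein inequality with intrinsic dimension \citep[Corollary 7.3.2]{tropp}. If $B_j$ are independent centered symmetric matrices with $\|B_j\|_{\rm op}\le1$ and $\sum_j\E B_j^2\preceq V$, then
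\[
\E\Big\|\sum_jB_j\Big\|_{\rm op}\le C\big(\sqrt{v\ell}+\ell\big),
\qquad v=\|V\|_{\rm op},\quad \ell=\log(1+\mathrm{tr}\,V/v).
\]
Take $B_j=\Pi_{S_j}-\E\Pi_S$ and $V=m(\E\Pi_S+P)$, where $P$ is any rank-one projection. Then $m\le v\le2m$ and $\mathrm{tr}\,V\le m(d+1)$. Since the error is also at most one, the bound in (a) follows. If $L^2(\mu)$ is infinite-dimensional, apply the same argument to the compressions of $\Pi_s$ to increasing finite-dimensional subspaces. These are positive contractions of trace at most $d$, which is all the argument uses, and monotone convergence completes the proof.

If $\varphi(t)=c_0+c_1t+c_2t^2$, then $L_\varphi(s,D)=c_0+c_1\E_DY+c_2\ip y{\Pi_sy}$. Only the last term depends on $s$, and $|c_2|\le1$ because $\varphi$ takes values in $[0,1]$. \qed

\subsection{All Other Scores}

We use the binary three-query codes of \citet{efremenko}, in the standard normal form \citep{katz,yekhanin}. There is $\eta>0$ such that, for every $k\ge3$, there is a map $G:\{\pm1\}^k\to\{\pm1\}^n$ with
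\[
\log n\le\exp\big(C\sqrt{\log k\,\log\log k}\big)
\]
and the following property. For each $i\in[k]$ there is a family $\mathcal H_i$ of $\lceil\eta n\rceil$ disjoint triples in $[n]$ such that, for uniform $b$,
\begin{equation}
\E\Big[b_i\prod_{v\in e}G(b)_v\Big]\ge\eta\qquad\text{for every }e\in\mathcal H_i .
\label{eq:ldc}
\end{equation}
Take $k=3m^2$, so that $\log n\le m^{o(1)}$.

A continuous function on an interval whose third differences all vanish is a polynomial of degree at most two. Hence there are $\beta$ and $\rho>0$ with $[\beta-\rho,\beta+\rho]\subseteq[-1,1]$ and
\[
\Delta=\varphi(\beta+\rho)-3\varphi(\beta+\rho/3)+3\varphi(\beta-\rho/3)-\varphi(\beta-\rho)\ne0 .
\]
Let $\mu$ be uniform on inputs $(v,\zeta_1,\zeta_2)\in[n]\times\{\pm1\}^2$. The task $D_b$ has label mean $\beta+\rho\,\zeta_1G(b)_v$.

The seed is uniform on pairs $(i,\sigma)\in[k]\times\{\pm1\}$. For each $e=\{v_1,v_2,v_3\}\in\mathcal H_i$ and each $\tau\in\{\pm1\}^3$ with $\tau_1\tau_2\tau_3=\sigma$, its partition contains the cell
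\[
\{(v_1,\tau_1,\tau_2),\ (v_2,\tau_2,\tau_3),\ (v_3,\tau_3,\tau_1)\}.
\]
Any two entries of $\tau$ determine the third, so these four cells partition the twelve inputs belonging to $e$. The inputs that belong to no triple form one further cell, with label mean $\beta$. There are at most $d=4n$ cells.

The cell indexed by $(e,\tau)$ has label mean $\beta+\frac\rho3\sum_r\tau_rG(b)_{v_r}$. The average of $\varphi$ over the four cells of $e$ is therefore
\[
\tfrac14\big[\varphi(\beta+\rho)+3\varphi(\beta-\rho/3)\big]
\quad\text{or}\quad
\tfrac14\big[\varphi(\beta-\rho)+3\varphi(\beta+\rho/3)\big],
\]
according to whether $\sigma\prod_{v\in e}G(b)_v$ is $1$ or $-1$. These values differ by $\Delta/4$. Each triple has mass $3/n$, so for a constant $L_0$,
\[
L_\varphi\big((i,\sigma),D_b\big)=L_0+\frac{3\Delta}{8n}\,\sigma\sum_{e\in\mathcal H_i}\prod_{v\in e}G(b)_v,
\qquad\theta(D_b)=L_0 .
\]

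Let the released seeds be $(i_j,\sigma_j)$. The indices $i_j$ are distinct with probability at least $1/2$. Conditional on any distinct indices, set $b_{i_j}=\sigma_j$ and draw the other entries of $b$ uniformly. Then $b$ is uniform, and \eqref{eq:ldc} shows that $\sign(\Delta)\,(\bar\theta(D_b)-\theta(D_b))$ has conditional mean at least $3|\Delta|\eta^2/8$. Thus (b) holds with $\varepsilon_\varphi=3|\Delta|\eta^2/16$. \qed

\end{document}
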